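# THE COST OF BASIS AMBIGUITY IN COMMUNITY DETECTION WITH GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural design for supervised community detection computes a spectral embedding and applies the same classifier to each of its rows. This design is the first stage of a recent optimality analysis of graph neural networks (GNNs). We determine its limits in stochastic block models with $K$ equal communities, for classifiers whose size stays bounded as the graph grows. The embedding comes either from randomly initialized orthogonal iteration at logarithmic degree, or from exact eigenvectors in a dense regime. Consistency is possible if and only if $K\le3$. When $K\to\infty$ after the number of nodes, the optimal misclassification rate tends to $1/e$. We also find the exact limiting error when graph-dependent advice may select the classifier. Consistency takes $(1+o(1))K\log_2e$ bits, and for large $K$ every eigenvector sign convention leaves an expected error above $3.9\%$. The main tool is a sharp large-deviation theorem of Kochen–Specker type. Finally, four additional layers with a single global pooling remove the obstruction for every fixed $K$.

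## 1 INTRODUCTION

Supervised community detection trains a GNN on labelled graphs and then applies it, with frozen weights, to new graphs (Chen et al., 2019). The paper *Optimal Community Detection with Graphical Neural Networks*, cited below as OCD, develops a statistical theory for this approach under the stochastic block model (SBM). Its first stage emulates orthogonal iteration and ends with a linear softmax layer. Its second stage refines the resulting labels, and requires them to be consistent.

A spectral embedding, however, is expressed in a basis that changes from graph to graph, while the weights of the last layer do not. Work on positional encodings addresses this ambiguity through invariant architectures (Lim et al., 2023) and canonical choices of signs and bases (Ma et al., 2023; Hordan et al., 2026). Dym et al. (2024) give topological obstructions to continuous canonicalization. Keriven & Vaiter (2023) analyze eigenvector encodings of random graphs when the limiting eigenvalues are distinct. To our knowledge, the misclassification rate that the ambiguity forces has not been determined.

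This paper answers three questions. (i) For which $K$ can the first-stage design of OCD be consistent? (ii) How far can a more powerful classifier, or side information about the graph, reduce its error? (iii) What must be added to the architecture to remove the loss?

The technical difficulty is that the $K$ communities appear at the vertices of a randomly rotated regular simplex. A classifier colours the sphere, and it succeeds when the vertices receive distinct colours. For orthonormal bases, the impossibility of such colourings goes back to Gleason (1957) and Kochen & Specker (1967). Appleby (2003) and Granström (2006) study partial colourings, and Goldstein et al. (2014) prove equidistribution of a random basis. We need the optimal exponential rate over all colourings. If the vertices were independent, this would be the classical calculation behind occupancy tails (Kamath et al., 1995) and minimal perfect hashing (Fredman & Komlós, 1984). Here all their inner products are fixed, and for $K=3$ this rigidity permits a perfect colouring. We prove that it gives no exponential advantage as $K$ grows.

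**Contributions.** The lower bounds concern equal community sizes, the two embeddings of Section 2.2, and node-wise classifiers of size bounded in $n$.

- We show that consistency holds exactly for $K\le3$. The best probability of a consistent output is $e^{-K+o(K)}$. This exposes a gap in the construction behind Theorem 2 of OCD.
- We derive the exact tradeoff, as $K\to\infty$, between the error and the amount of global information given to the classifier.
- We repair the construction with one use of the all-ones operator, for any fixed number of communities of comparable sizes.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta_K$ for the set of probability vectors on $[K]=\{1,\dots,K\}$. The Gram–Schmidt orthonormalization of the columns of $X$ is $\mathrm{GS}(X)$. Let $y_+=\max(y,0)$ and $h(x)=-x\log x-(1-x)\log(1-x)$. For vectors and matrices, $O_P$ and $o_P$ refer to $\|\cdot\|$, with $n\to\infty$ and $K$ fixed.

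## 2 MODEL AND ALGORITHM

### 2.1 THE SBM SETUP

The labels are $\sigma\in[K]^n$, with $K\ge2$ and one-hot matrix $Z$. Let $P_{ij}=p$ if $\sigma_i=\sigma_j$, and $P_{ij}=q<p$ otherwise. The symmetric adjacency matrix $A$ has zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Its eigenpairs $(\lambda_k,v_k)$ are ordered by decreasing $|\lambda_k|$, and $V_1=[v_1,\dots,v_K]$. The loss is
$$\ell_0(\sigma,\hat\sigma)=\min_\pi\frac1n\big|\{i:\hat\sigma_i\ne\pi(\sigma_i)\}\big|,$$
where $\pi$ ranges over the permutations of $[K]$.

### 2.2 THE GNN FRAMEWORK

As in OCD, a layer maps features $x$ to $[\bar z_+,\bar z]$, where $\bar z=\sum_iO_ix\theta_i$ and the $\theta_i$ are weight matrices. The operators $O_i$ include $I_n$, $A$ and the all-ones matrix $J_n$. We study two embeddings $\widehat Q\in\mathbb R^{n\times K}$. In both, every community has $n/K$ nodes.

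**Setting 1** (orthogonal iteration). Let $p=a\log n/n$ and $q=b\log n/n$, with constants $a>b>0$. Let $Q_0$ be a Haar-distributed orthonormal $K$-frame independent of $A$. Put $Q_T=\mathrm{GS}(A^TQ_0)$, where the number of iterations $T$ is deterministic and
$$2\log n/\log\log n\le T\le(\log n)^{O(1)}.$$
The embedding is any $\widehat Q$ with $\|\widehat Q-Q_T\|=o_P((\log n)^{-1/2})$.

**Setting 2** (exact eigenvectors). Let $q\in(0,1)$ be constant and $n^{-1/4}\ll p-q\ll1$. The embedding is $\widehat Q=[\pm v_1,\dots,\pm v_K]$, with independent fair signs.

Setting 1 covers the iteration count and accuracy used for Theorem 1 of OCD at logarithmic degree. In Setting 2 the leading $K$ eigenvalues are simple with probability tending to one, so signs are the only formal ambiguity.

### 2.3 NODE-WISE CLASSIFIERS WITH ADVICE

An *$H$-head* is a map $g:\mathbb R^K\to[K]$ whose value is determined by the signs, in $\{-,0,+\}$, of $H$ affine functions. We write $g(\widehat Q)$ for its application to every row.

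A ReLU network followed by an argmax is an $H$-head, with $H$ depending on the architecture but not on the weights. So is an arbitrary function of inputs rounded to a fixed floating-point format.

We allow a list of $N$ heads. An oracle that knows the graph and the true labels picks the best one, which amounts to $\log_2N$ bits of advice. The optimal limiting error is
$$\kappa_K(N)=\inf_H\ \liminf_{n\to\infty}\ \inf_{H\text{-heads }g_1,\dots,g_N}\ \mathbb E\min_{u\le N}\ell_0\big(\sigma,g_u(\widehat Q)\big).$$
The heads may depend on $n,p,q$. Lower bounds on $\kappa_K(N)$ therefore apply to heads trained on any number of independent labelled graphs.

## 3 THEORETICAL RESULTS

### 3.1 A THRESHOLD AT FOUR COMMUNITIES

**Theorem 1.** *In either setting, $\kappa_2(1)=\kappa_3(1)=0$. There is an absolute constant $c>0$ such that $\kappa_K(1)\ge c$ for every $K\ge4$.*

**Remark 1.** OCD proves its Theorem 2 by appending a linear head to orthogonal iteration. The coefficients in its Appendix E involve $(V_1^\top Q_T)^{-1}$, so they depend on the graph and on $Q_0$. Theorem 1 shows that in Setting 1, for $K\ge4$, no fixed coefficients can replace them. A deeper node-wise network of bounded size does not help either. GNNs that aggregate again after computing the embedding are not ruled out, and Section 3.4 gives one that works.

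### 3.2 THE TRADEOFF BETWEEN ADVICE AND ERROR

For $0\le x\le1/e$, define
$$\Gamma(x)=\sup_{\nu>0}\big\{1+\log\nu-(1-x)\log(e^\nu-1)\big\}-h(x).$$
This function decreases continuously and strictly from $\Gamma(0)=1$ to $\Gamma(1/e)=0$. Let $x_*(\alpha)=\Gamma^{-1}(\min\{\alpha,1\})$.

**Theorem 2.** *The following hold in either setting.*

1. *If $K^{-1}\log N_K\to\alpha\in[0,\infty)$, then $\kappa_K(N_K)\to x_*(\alpha)$ as $K\to\infty$.*
2. *If $N\ge K^2e^K\log(2K+2)$, then $\kappa_K(N)=0$.*
3. *For every fixed $H$, all $H$-heads $g_n$ and all $\delta_n\to0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\ell_0(\sigma,g_n(\widehat Q))\le\delta_n\big)\le e^{-K+o(K)},$$
*where the $o(K)$ term depends only on $K$. For some $H$, $g_n$ and $\delta_n\to0$, the limit inferior is at least $K!/K^K>e^{-K}$.*

**Corollary 3.** *In either setting, as $K\to\infty$:*

1. *The optimal error of a single head satisfies $\kappa_K(1)\to1/e$.*
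2. *Suppose the column signs of $\widehat Q$ are chosen by any rule before a single head is applied. The limiting expected error is at least $x_*(\log2)-o(1)$, and $x_*(\log 2)>0.039$.*
3. *The least $N$ with $\kappa_K(N)=0$ is $e^{K+o(K)}$.*

**Remark 2.** Signs supply one bit per community, whereas consistency needs $\log_2e\approx1.44$. In Setting 1 this loss persists even when $a$ and $b$ allow exact recovery.

### 3.3 COLOURINGS OF A RANDOM SIMPLEX

Let $s_1,\dots,s_K\in\mathbb S^{K-2}\subset\mathbb R^{K-1}$ have pairwise inner products $-1/(K-1)$. Put $x_k=Os_k$, where $O$ is a Haar orthogonal matrix.

A *colouring* is a measurable map $f:\mathbb S^{K-2}\to\Delta_K$. Given $O$, draw colours $c_k\sim f(x_k)$ independently, and let $Y=|\{c_1,\dots,c_K\}|$.

**Theorem 4.** *For all fixed $\theta\ge1$ and $\nu>0$,*
$$\limsup_{K\to\infty}\Big(\sup_f\mathbb E\,\theta^Y\Big)^{1/K}\le\Psi(\theta,\nu):=\frac{1+\theta(e^\nu-1)}{e\nu}.$$

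**Remark 3.** It follows that $\mathbb P(Y\ge(1-x)K)\le e^{-K\Gamma(x)+o(K)}$ for $0\le x<1/e$, uniformly over colourings. Independent uniform colours attain this exponent.

### 3.4 ONE GLOBAL POOLING SUFFICES

We now allow unequal community sizes $n_k\ge n/(\beta K)$, with $K$ and $\beta$ fixed. Let $U=Z\,\mathrm{diag}(n_1,\dots,n_K)^{-1/2}$. For any random embedding $\widehat Q$, set $\mathcal E=\min_O\|\widehat Q-UO\|_F$, where the minimum is over orthogonal matrices.

**Theorem 5.** *For every $c_0>0$ there is a four-layer GNN with input $[\widehat Q,\mathbf 1_n]$ and the following properties. Its width depends only on $(K,\beta)$. It uses $J_n$ in one layer and otherwise only $I_n$. Outside an event of probability $n^{-c_0}$, its output satisfies*
$$\ell_0\le7\mathcal E^2\quad\text{whenever}\quad\mathcal E\le(80\beta K^3)^{-1}.$$

*In particular, suppose $n(p-q)\gg\sqrt{np+\log n}$. Suppose also that, with probability at least $1-n^{-c_0}$, $\widehat Q$ is within $O(1/n)$ of an orthonormal basis of $\mathrm{col}(V_1)$. Then for large $n$, with probability at least $1-3n^{-c_0}$,*
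$$\ell_0=O\!\left(\frac{np+\log n}{n^2(p-q)^2}\right).$$

**Remark 4.** The weights depend on $n$ and on the law of $\widehat Q$, but not on the realized graph. We do not bound their magnitude. The rate is the usual one for spectral clustering (Lei & Rinaldo, 2015). Given the embedding of OCD, it restores the guarantee of their Theorem 2 for Haar initialization, and removes a factor $\big(\frac{p+(K-1)q}{p-q}\big)^2$ from their bound.

## 4 CONCLUSION

In the two balanced settings studied here, a spectral embedding followed by a bounded node-wise classifier is inconsistent from four communities onward. For large $K$, random hashing is asymptotically optimal at every advice rate, while one global pooling restores consistency. Three questions remain open: the value of $\kappa_4(1)$, the power of heads that grow with $n$, and the behaviour when $K$ grows with $n$.

## REFERENCES

- Anonymous (OCD). Optimal community detection with graphical neural networks. Manuscript.
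- D. M. Appleby. The Bell–Kochen–Specker theorem. arXiv:quant-ph/0308114, 2003.
- F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. Numbering follows arXiv:0907.2858.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
- Z. Chen, L. Li, J. Bruna. Supervised community detection with line graph neural networks. *ICLR*, 2019.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- M. Fredman, J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods*, 1984.
- A. Gleason. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.*, 1957.
- S. Goldstein, J. Lebowitz, R. Tumulka, N. Zanghì. Any orthonormal basis in high dimension is uniformly distributed over the sphere. arXiv:1406.2576, 2014.
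- H. Granström. Some remarks on the theorems of Gleason and Kochen–Specker. arXiv:quant-ph/0612103, 2006.
- S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- A. Kamath, R. Motwani, K. Palem, P. Spirakis. Tail bounds for occupancy and the satisfiability threshold conjecture. *Random Structures & Algorithms*, 1995.
- N. Keriven, S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. arXiv:2305.14814, 2023.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- S. Kochen, E. Specker. The problem of hidden variables in quantum mechanics. *J. Math. Mech.*, 1967.
- J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
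- Ma, Wang and Wang. Laplacian canonization: a minimalist approach to sign and basis invariant spectral embedding. arXiv:2310.18716, 2023.

## A REDUCTION TO A RANDOM SIMPLEX

We use the following consequence of Lei & Rinaldo (2015, Theorem 5.2). With probability at least $1-n^{-c_0}$,
$$\|A-P\|\le C(c_0)\sqrt{np+\log n}.\tag{1}$$

Throughout this appendix, Setting 1 or 2 holds. Put
$$d=\frac{n(p+(K-1)q)}K,\qquad\gamma=\frac{n(p-q)}K,\qquad u_1=\frac{\mathbf 1_n}{\sqrt n},\qquad U=\sqrt{K/n}\,Z.$$
Let $\varsigma^2\asymp d$ be the variance of a degree. Let $U_*$ have rows $\sqrt{(K-1)/n}\,s_{\sigma_i}^\top$, so that $[u_1,U_*]$ is an orthonormal basis of $\mathrm{col}(U)$. Then
$$P=d\,u_1u_1^\top+\gamma\,U_*U_*^\top,\qquad d-\gamma\asymp d,\qquad\gamma\gg\sqrt d.$$

By (1) and the Davis–Kahan theorem, $V_*=[v_2,\dots,v_K]$ equals $U_*R_A+o_P(1)$, where $R_A$ is an orthogonal matrix determined by $A$. We choose $v_1$ with $v_1^\top u_1\ge0$. For $\iota\in\{\pm1\}$, define the affine bijection
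$$\Phi_\iota(y)=\Big(\frac d\varsigma\big(\iota\sqrt n\,y_1-1\big),\ \sqrt{\tfrac n{K-1}}\,(y_2,\dots,y_K)\Big).$$
The first coordinate is magnified because a head could exploit its small fluctuations.

**Lemma 6.** *On an enlarged probability space there are a random sign $\iota$ and an independent Haar orthogonal matrix $O$ of size $K-1$ with the following property. For every $k$, the empirical distribution of $\{\Phi_\iota(\widehat Q_{i\cdot}):\sigma_i=k\}$ is at Prokhorov distance $o_P(1)$ from $N(0,1)\otimes\delta_{Os_k}$.*

*Proof.* **The leading eigenvector.** Let $W=A-P$ and $w=(I-u_1u_1^\top)v_1$. By (1),
$$\lambda_1=d+O_P(\sqrt d),\qquad\|w\|=O_P(d^{-1/2}),\qquad v_1=u_1+w+O_P(1/d).$$
Each entry of $U^\top WU$ has bounded second moment. The eigenvalue equation therefore gives
$$(\lambda_1I-P)w=(I-u_1u_1^\top)Wv_1=(I-UU^\top)Wu_1+O_P(1).$$
On $u_1^\perp$ the inverse of $\lambda_1I-P$ has norm $O_P(1/d)$, and on $\mathrm{col}(U)^\perp$ it is multiplication by $1/\lambda_1$. Hence $w=Wu_1/d+O_P(1/d)$, and
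$$v_1=Au_1/d+O_P(1/d).$$

Thus $(d/\varsigma)(\sqrt n\,v_{1i}-1)$ differs from $(\deg(i)-d)/\varsigma$ by $o_P(1)$ in mean square over $i$. Within each community, the empirical law of these standardized degrees converges in probability to $N(0,1)$. This follows from the central limit theorem and Chebyshev's inequality, because two degrees share only one edge variable.

It remains to show that the first column of $\widehat Q$ is $\iota v_1+o_P(d^{-1/2})$, and that the other columns form $U_*O^\top+o_P(1)$.

**Eigenvalue spacing in Setting 1.** Fix an integer $j\ge1$. Set
$$B_j=U^\top(A/d)^jU,\qquad F=V_1^\top U,\qquad L=\mathrm{diag}(\lambda_1,\dots,\lambda_K)/d.$$
The matrices $F$, $L$ and their inverses are bounded with probability tending to one, and $B_j=F^\top L^jF+O_P(d^{-j/2})$.

An entry of $B_j$ is $K/(nd^j)$ times a count of walks of length $j$. Only pairs of walks that share an edge contribute to the variance. Their union is connected and has at most $2j$ vertices. The variance of the count is therefore at most $C_j\sum_{v\le2j}n^vp^{v-1}=O(nd^{2j-1})$. It follows that $B_j=\mathbb EB_j+O_P(n^{-1/2})$, and so
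$$F^{-1}LF=(\mathbb EB_j)^{-1}\mathbb EB_{j+1}+O_P(d^{-j/2}).$$

By symmetry among the communities, the deterministic matrix on the right is a linear combination of $I_K$ and $J_K$. It is symmetric and has at most two distinct eigenvalues. By the Bauer–Fike theorem, each $\lambda_k/d$ lies within $O_P(d^{-j/2})$ of one of them.

Since $(\lambda_1-\lambda_2)/d$ stays bounded away from zero, $\lambda_2/d,\dots,\lambda_K/d$ are all close to the same one. Choosing $j$ with $T=o(d^{j/2})$ gives
$$(\lambda_k/\lambda_2)^T=1+o_P(1),\qquad2\le k\le K.\tag{2}$$

**The basis in Setting 1.** Write $Q_0=\mathrm{GS}(G)$, where $G=[g,G_2]$ is a standard Gaussian matrix with first column $g$. Put
$$\xi=v_1^\top g,\qquad G'=G_2-g\,(v_1^\top G_2)/\xi,\qquad X=V_*^\top G'.$$
Then $Q_T=\mathrm{GS}(A^T[g,G'])$, $v_1^\top G'=0$ and $\|G'\|=O_P(\sqrt n)$.

The matrix $X$ is almost surely invertible, and its law does not depend on $n$. Given $A$ and $v_1^\top G$, its law is invariant under left multiplication by orthogonal matrices. Hence $\mathrm{GS}(X)$ is Haar and independent of $(A,\xi)$.

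With probability tending to one, the lower bound on $T$ gives
$$\sqrt n\,|\lambda_{K+1}/\lambda_2|^T\le n^{-1/2+o(1)},\qquad(\lambda_2/\lambda_1)^T=o(d^{-1/2}).$$
Together with (2), these bounds show that
$$\lambda_1^{-T}A^Tg=\xi v_1+o_P(d^{-1/2}),\qquad\lambda_2^{-T}A^TG'=V_*X+o_P(1).$$
By continuity of the Gram–Schmidt process, the claim holds with $\iota=\mathrm{sign}(\xi)$ and $O^\top=R_A\,\mathrm{GS}(X)$.

**The basis in Setting 2.** Here $\iota$ is the random sign of the first column. Let $W_0=A-\mathbb EA$, so that $A+pI=P+W_0$. Put $\Pi=I-U_*U_*^\top$ and $X_0=U_*^\top W_0U_*$. For $2\le k\le K$, let $w_k=U_*^\top v_k$ and $z_k=\lambda_k+p=\gamma+O_P(\sqrt n)$.

Eliminating $\Pi v_k$ from the eigenvalue equation gives
$$(z_k-\gamma)w_k=X_0w_k+U_*^\top W_0\Pi\big(z_kI-du_1u_1^\top-\Pi W_0\Pi\big)^{-1}\Pi W_0U_*w_k.$$
The inverse equals $\gamma^{-1}I+O(1/\gamma)\,u_1u_1^\top+O_P(\sqrt n/\gamma^2)$. Since $U^\top W_0U=O_P(1)$, the last term of the display equals
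$$\gamma^{-1}U_*^\top W_0^2U_*w_k+O_P\big(1/\gamma+n^{3/2}/\gamma^2\big).$$
The remainder is $o_P(1)$, because $\gamma\gg n^{3/4}$.

For a fixed unit vector $u$ we have $\mathbb E\|W_0u\|^2=\varsigma^2$. The function $\|W_0u\|$ is convex and $\sqrt2$-Lipschitz in the edge variables, so its variance is bounded by Talagrand's convex concentration inequality. Polarization gives $U_*^\top W_0^2U_*=\varsigma^2I+O_P(\sqrt n)$. We conclude that
$$X_0w_k=(z_k-\gamma-\varsigma^2/\gamma)\,w_k+o_P(1).$$

The matrix $[w_2,\dots,w_K]$ is within $o_P(1)$ of an orthogonal matrix, and the $z_k$ are in decreasing order. As $p\to q$, the central limit theorem shows that $X_0/\sqrt{q(1-q)}$ converges in law to a matrix from the Gaussian orthogonal ensemble. That matrix has simple spectrum and an orthogonally invariant law.

With the independent signs attached, $[\pm w_2,\dots,\pm w_K]$ therefore converges in law to Haar measure. By Strassen's theorem we can couple it, independently of $\iota$, to lie within $o_P(1)$ of a Haar matrix $O^\top$. $\square$

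**Lemma 7.** *Let $K\ge3$, fix $H$, and let $g_n$ be $H$-heads. Define colourings by $f^\iota_j(x)=\mathbb P\big(g_n(\Phi_\iota^{-1}(z,x))=j\big)$, where $z\sim N(0,1)$. Then*
$$1-\ell_0(\sigma,g_n(\widehat Q))=\max_\pi\frac1K\sum_kf^\iota_{\pi(k)}(Os_k)+o_P(1).\tag{3}$$
*Consequently, for every $\theta\ge1$,*
$$\limsup_n\mathbb E[K(1-\ell_0)]\le\sup_f\mathbb EY,\qquad\limsup_n\mathbb E\,\theta^{K(1-\ell_0)}\le\sup_f\mathbb E\,\theta^Y.\tag{4}$$

*Proof.* Let $x$ be uniform on $\mathbb S^{K-2}$ and independent of $z$. Let $\chi(\delta)$ be the supremum, over hyperplanes, of the probability that $(z,x)$ lies within $\delta$ of the hyperplane. A unit normal has a component of length at least $1/\sqrt2$ in the $z$ direction or in the $x$ directions. Both $z$ and a coordinate of $x$ have continuous laws, so $\chi(\delta)\to0$ as $\delta\to0$.

The map $g_n\circ\Phi_\iota^{-1}$ is an $H$-head. By Lemma 6, with probability tending to one, the empirical law of community $k$ can be coupled with $(z,Os_k)$ to within distance $\delta$, except on mass $\delta$.

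Two such coupled points get the same label unless $(z,Os_k)$ is within $\delta$ of one of the $H$ hyperplanes. Since $O$ is independent of $\iota$, the expected total variation distance between the two label distributions is at most $\delta+H\chi(\delta)+o(1)$. Letting $\delta\to0$ proves (3).

For every permutation $\pi$ we have $Y\ge\sum_k\mathbb 1\{c_k=\pi(k)\}$. Hence $\mathbb E[Y\mid O]\ge\max_\pi\sum_kf_{\pi(k)}(Os_k)$ for every colouring. Conditioning on $\iota$ and applying Jensen's inequality gives (4). $\square$

## B PROOF OF THEOREM 4

We reveal the vertices one at a time. We show that the conditional law of the next colour stays close to one of only $e^{o(K)}$ deterministic trajectories, and then compare with independent colours. All estimates in this appendix are uniform in $f$.

**Three known facts.** The first is Proposition 9 of Barthe et al. (2011). Let $E_i\subsetneq\mathbb R^m$ be subspaces whose orthogonal projections sum to at most $2I$. Let $O$ be a Haar rotation, and let $F_i\ge0$ depend only on the restriction of $O$ to $E_i$. Then
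$$\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^4)^{1/4}.\tag{5}$$
This extends to the full orthogonal group by conditioning on the determinant, which does not affect the law of a restriction to a proper subspace.

Next, let $K\ge4$, and let $F=\sum_\ell F_\ell$ be the expansion of $F\in L^2(\mathbb S^{K-2})$ in spherical harmonics. Let $(x,x')$ be a rotation-invariant pair of unit vectors with inner product $t$. The Funk–Hecke and Laplace formulas state that
$$\mathbb EF(x)F(x')=\sum_\ell L_\ell(t)\|F_\ell\|_{L^2}^2,\qquad L_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^\ell,\tag{6}$$
where $w$ is a coordinate of a uniform point of $\mathbb S^{K-3}$.

Finally, hypercontractivity of the Poisson semigroup (Beckner, 1992) gives
$$\sum_\ell\rho^\ell\|F_\ell\|_{L^2}^2\le\|F\|_{L^{1+\rho}}^2,\qquad0\le\rho\le1.\tag{7}$$

**Averages over circles.** Put $\mu_j=\mathbb Ef_j(x_1)$. Call colour $j$ *light* if $\mu_j\le K^{-1/2}$, and *heavy* otherwise. Let $M\in\Delta_K$ be the average of $f$ over the circle through $x_1,x_2,x_3$. The next lemma combines spherical averaging with hypercontractivity, an idea used by Klartag & Regev (2011).

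**Lemma 8.** *There are numbers $\tau_K\to0$ such that $\sum_{j\text{ light}}\mathbb EM_j^2\le\tau_K$ for every colouring.*

*Proof.* We have $\mathbb EM_j^2=\mathbb Ef_j(x)f_j(x')$, where $x,x'$ are independent uniform points of the circle. Their inner product is $t=\zeta+(1-\zeta)\cos\phi$, where $\phi$ is a uniform angle and $\zeta=\frac{K-3}{3(K-1)}$.

Set $\rho=\sqrt{t^2+(1-t^2)w^2}$. For light $j$, the facts (6) and (7) and the bound $0\le f_j\le1$ give
$$\mathbb EM_j^2\le\mathbb E\,\mu_j^{2/(1+\rho)}\le\mu_j\,\mathbb EK^{-(1-\rho)/4}.$$
As $K\to\infty$, $\rho$ converges in law to $|1+2\cos\phi|/3$, which is almost surely less than $1$. Take $\tau_K=\mathbb EK^{-(1-\rho)/4}$. $\square$

Fix $\varepsilon,\delta\in(0,1/10)$, and let $K$ be large. Put $r=\lfloor\delta K\rfloor$ and $t_*=K-3r$. Let $\mathcal F_t$ be generated by $(x_k,c_k)_{k\le t}$, and define
$$m_t=\mathbb E[f(x_K)\mid\mathcal F_t],\qquad0\le t\le t_*.$$
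By exchangeability, $m_t=\mathbb E[f(x_k)\mid\mathcal F_t]$ for every $k>t$. In particular, $m_t$ is the conditional law of $c_{t+1}$.

Split the last $3r$ vertices into $r$ triples, and let $\bar M$ be the mean of their circle averages. Rotating one triple along its circle fixes all other vertices and preserves Haar measure. Therefore
$$m_t=\mathbb E[\bar M\mid\mathcal F_t],\qquad0\le t\le t_*.\tag{8}$$

**Lemma 9.** *There is a deterministic set $\mathcal N\subset\Delta_K$ of size $e^{o(K)}$ such that, with probability $1-e^{-\omega(K)}$, every $m_t$ with $t\le t_*$ is within $\ell_1$ distance $4\varepsilon$ of $\mathcal N$.*

*Proof.* Let $M'$ be $M$ with its heavy coordinates set to zero. By Lemma 8, the matrix $\Sigma=\mathbb EM'M'^\top$ has trace at most $\tau_K$.

Let $\mathcal V$ be spanned by the coordinate vectors of the heavy colours and the eigenvectors of $\Sigma$ with eigenvalue above $\sqrt{\tau_K}/K$. Then $\dim\mathcal V\le\sqrt K+\sqrt{\tau_K}\,K=o(K)$. By duality,
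$$\mathrm{dist}_1(\bar M,\mathcal V)=\max_{\varphi\in\mathcal K}\langle\bar M,\varphi\rangle,\qquad\mathcal K=\{\varphi\perp\mathcal V:\|\varphi\|_\infty\le1\}.$$

Fix $\varphi\in\mathcal K$. It vanishes on heavy colours, so $\mathbb E\langle M,\varphi\rangle^2=\varphi^\top\Sigma\varphi\le\sqrt{\tau_K}$. Call a triple *bad* if the inner product of its circle average with $\varphi$ exceeds $\varepsilon/8$. Each triple is bad with probability at most $\eta_K=64\sqrt{\tau_K}/\varepsilon^2$, and $\eta_K\to0$.

The Gram matrix of a triple has least eigenvalue $\frac{K-3}{K-1}$, and $\sum_ks_ks_k^\top=\frac K{K-1}I$. The projections onto the spans of the triples therefore sum to at most $\frac K{K-3}I\preceq2I$. By (5), any $s$ specified triples are all bad with probability at most $\eta_K^{s/4}$.

If fewer than $\varepsilon r/4$ triples are bad, then $\langle\bar M,\varphi\rangle\le3\varepsilon/8$. The set $\mathcal K$ has an $\varepsilon/8$-net in $\ell_\infty$ of size at most $(17/\varepsilon)^K$. Hence
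$$\mathbb P\big(\mathrm{dist}_1(\bar M,\mathcal V)>\varepsilon/2\big)\le(17/\varepsilon)^K\,2^r\,\eta_K^{\varepsilon r/16}=e^{-\omega(K)}.$$

Call this event $\mathcal B$. The distance to $\mathcal V$ is convex and at most $1$ on $\Delta_K$. So (8) gives
$$\mathrm{dist}_1(m_t,\mathcal V)\le\varepsilon/2+\mathbb P(\mathcal B\mid\mathcal F_t).$$
By Markov's inequality and a union bound over $t$, all $m_t$ are within $\varepsilon$ of $\mathcal V$ with probability $1-e^{-\omega(K)}$.

The $\ell_1$ ball of radius $2$ in $\mathcal V$ has an $\varepsilon$-net of size at most $(5/\varepsilon)^{\dim\mathcal V}=e^{o(K)}$. On the event above, each $m_t$ is within $2\varepsilon$ of this net. To obtain $\mathcal N$, replace each net point by a probability vector within $2\varepsilon$ of it, and discard it if there is none. $\square$

**Lemma 10.** *There is an integer $B=B(\varepsilon,\delta,\theta)$ such that the following holds with probability at least $1-2\theta^{-K}$. Some path $a_0,\dots,a_{K-1}\in\mathcal N$ with at most $B$ constant pieces satisfies $\|m_t-a_t\|_1\le13\varepsilon$ for all $t<t_*$.*

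*Proof.* Fix $s\le t_*$ and $\varphi\in[-1,1]^K$. Given $\mathcal F_s$, the remaining $K-s$ vertices form a regular simplex. It is Haar-rotated about its centroid in a space of dimension $K-s-1$. The projections onto its vertex directions sum to $\frac{K-s}{K-s-1}I\preceq2I$. By (5) and Hoeffding's lemma, for $u>0$,
$$\mathbb E\Big[\exp\Big(u\sum_{k>t_*}\langle f(x_k)-m_s,\varphi\rangle\Big)\,\Big|\,\mathcal F_s\Big]\le e^{6ru^2}.$$

For $s\le t\le t_*$, the conditional expectation of the sum given $\mathcal F_t$ is $3r\langle m_t-m_s,\varphi\rangle$. Doob's inequality with $u=\varepsilon/4$ yields
$$\mathbb P\Big(\max_{s\le t\le t_*}\langle m_t-m_s,\varphi\rangle\ge\varepsilon\,\Big|\,\mathcal F_s\Big)\le e^{-3r\varepsilon^2/8}.\tag{9}$$

Let $\mathcal T=\{\mathrm{sign}(y-y'):y,y'\in\mathcal N\}$, a set of size $e^{o(K)}$. Put $S_0=0$. Let $S_{i+1}$ be the first $t\in(S_i,t_*]$ such that $\langle m_t-m_{S_i},\varphi\rangle\ge\varepsilon$ for some $\varphi\in\mathcal T$, or $\infty$ if there is none.

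By (9) and a union bound over $\mathcal T$, each successive stopping time is finite with conditional probability at most $e^{-\delta\varepsilon^2K/4}$. For an integer $B>4\log\theta/(\delta\varepsilon^2)$, we obtain $\mathbb P(S_B<\infty)\le\theta^{-K}$.

Suppose that $S_B=\infty$ and that the event of Lemma 9 holds. Choose $y_t\in\mathcal N$ within $4\varepsilon$ of $m_t$. For $S_i\le t<S_{i+1}$ with $t\le t_*$, testing against $\mathrm{sign}(y_t-y_{S_i})$ gives $\|y_t-y_{S_i}\|_1\le9\varepsilon$. Hence $\|m_t-y_{S_i}\|_1\le13\varepsilon$. Set $a_t=y_{S_i}$ on this interval, and extend the last piece to time $K-1$. $\square$

**Comparison with independent colours.** There are $e^{o(K)}$ paths of the kind in Lemma 10. Fix one, and let $\mathcal A$ be the event that $\|m_t-a_t\|_1\le13\varepsilon$ for all $t<t_*$. Draw $c'_{t+1}\sim a_t$ independently, and for $C\subseteq[K]$ define
$$\psi_t(C)=\mathbb E\,\theta^{|C\cup\{c'_{t+1},\dots,c'_K\}|}.$$

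Then $\psi_t(C)=\sum_ja_t(j)\psi_{t+1}(C\cup\{j\})$ and $\psi_{t+1}(C\cup\{j\})\le\theta\psi_t(C)$. Whenever $\|m_t-a_t\|_1\le13\varepsilon$, it follows that
$$\sum_jm_t(j)\,\psi_{t+1}(C\cup\{j\})\le(1+13\varepsilon\theta)\,\psi_t(C).$$
Iterate this with $C=\{c_1,\dots,c_t\}$, and use $Y\le|\{c_1,\dots,c_{t_*}\}|+3\delta K$. We obtain
$$\mathbb E[\theta^Y\mathbb 1_{\mathcal A}]\le\theta^{3\delta K}(1+13\varepsilon\theta)^K\psi_0(\emptyset).\tag{10}$$

To bound $\psi_0(\emptyset)$, replace each constant piece of length $l$ by an independent $\mathrm{Poisson}(\nu l)$ number of draws. By Stirling's formula, this number equals $l$ with probability at least $(\nu e^{1-\nu})^l/(e\sqrt l)$.

In the Poisson model, the colour counts are independent with means $\nu r_j$, where $r_j=\sum_ta_t(j)$ and $\sum_jr_j=K$. The function $y\mapsto\log(\theta-(\theta-1)e^{-\nu y})$ is concave. Therefore
$$\psi_0(\emptyset)\le\frac{(e\sqrt K)^B}{(\nu e^{1-\nu})^K}\prod_j\big(\theta-(\theta-1)e^{-\nu r_j}\big)\le(e\sqrt K)^B\,\Psi(\theta,\nu)^K.$$

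Sum (10) over all paths, and add the exceptional event of Lemma 10. This gives
$$\mathbb E\,\theta^Y\le2+e^{o(K)}\big[\theta^{3\delta}(1+13\varepsilon\theta)\,\Psi(\theta,\nu)\big]^K.$$
Note that $\Psi(\theta,\nu)\ge e^\nu/(e\nu)\ge1$. Letting $K\to\infty$, and then $\varepsilon,\delta\to0$, proves Theorem 4. $\square$

## C PROOFS OF THEOREMS 1 AND 2

**The rate function.** For $0<x\le1/e$, differentiation shows that the supremum defining $\Gamma(x)$ is attained at the unique solution $\nu_x\in(0,1]$ of
$$\frac{1-e^{-\nu}}\nu=1-x.$$
Set
$$\theta_x=\frac{1-x}{x(e^{\nu_x}-1)}=\frac{e^{-\nu_x}}{\nu_x-1+e^{-\nu_x}}.$$

For $x<1/e$ we have $\theta_x>1$ and $\Gamma'(x)=-\log\theta_x<0$. Since $\nu_{1/e}=1$, we get $\Gamma(1/e)=0$. Since $\nu_x\sim2x$ as $x\to0$, we get $\Gamma(x)\to1=\Gamma(0)$.

Substitution gives $\theta_x^{-(1-x)}\Psi(\theta_x,\nu_x)=e^{-\Gamma(x)}$. Markov's inequality, Theorem 4 and (4) now imply, for fixed $x\in(0,1/e)$,
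$$\sup_f\mathbb P\big(Y\ge(1-x)K\big)\le e^{-K\Gamma(x)+o(K)},\qquad\limsup_n\mathbb P(\ell_0\le x)\le e^{-K\Gamma(x)+o(K)}.\tag{11}$$
The second bound holds for every $H$ and every sequence of $H$-heads, with the same $o(K)$ term.

**Proof of Theorem 1.** For $K=2$, the sign of the second coordinate is consistent by Lemma 6. For $K=3$, divide the plane of the last two coordinates into three sectors of angle $2\pi/3$. The three vertices almost surely fall in different sectors, so (3) gives consistency.

Now let $K\ge4$. By (4), $\kappa_K(1)\ge\inf_f(1-\mathbb EY/K)$. By (11), this infimum is at least $1/e-o(1)$ as $K\to\infty$. It is also at least $K^{-1}\inf_f\mathbb P(c_1=c_2)$. It therefore suffices to show that the last infimum is positive for each fixed $K\ge4$. We adapt the harmonic argument of Gleason (1957).

Let $\mathcal W_\ell=\sum_j\|(f_j)_\ell\|_{L^2}^2$ and $b_\ell=1+(K-1)L_\ell(-\frac1{K-1})$. For a harmonic $F$ of degree $\ell$ and unit norm, $Kb_\ell=\mathbb E(\sum_kF(x_k))^2\ge0$. Moreover $b_\ell\to1$ by (6), because $|w|<1$ almost surely when $K\ge4$. Formula (6) also gives
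$$(K-1)\,\mathbb P(c_1=c_2)=(K\mathcal W_0-1)+\Big(1-\sum_{\ell\ge0}\mathcal W_\ell\Big)+\sum_{\ell\ge1}b_\ell\mathcal W_\ell.$$
All three terms are nonnegative, since $\mathcal W_0=\sum_j\mu_j^2\ge1/K$ and $\sum_\ell\mathcal W_\ell=\mathbb E\|f(x_1)\|^2\le1$.

Suppose all three tend to zero along a sequence of colourings. Choose $\ell_*$ with $b_\ell\ge1/2$ for $\ell>\ell_*$. The third term forces the components of degree above $\ell_*$ to vanish in $L^2$. A subsequence therefore converges in $L^2$ to a polynomial colouring $f$.

The second term forces $\|f(x)\|=1$ everywhere, so $f$ takes values among the vertices of $\Delta_K$. The sphere is connected, so $f$ is constant and $\mathcal W_0=1$. The first term then tends to $K-1$, a contradiction. $\square$

**Proof of Theorem 2.** Theorem 1 covers $K=2$, so assume $K\ge3$.

*Lower bounds.* Let $0<x<x_*(\alpha)$, so that $\Gamma(x)>\alpha$. By (11) and a union bound over the heads,
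$$\kappa_K(N_K)\ge x\big(1-N_Ke^{-K\Gamma(x)+o(K)}\big)\longrightarrow x.$$
This proves the lower bound in part 1. The probability bound in part 3 follows from (11) on letting $x\downarrow0$.

*Construction.* Cut each axis of $\mathbb R^{K-1}$ into half-open intervals at the multiples of $1/K$ in $[-1,1]$. This creates $(2K+2)^{K-1}$ cells. Unit vectors in the same cell are less than distance $1$ apart, so the vertices of any rotated simplex lie in distinct cells.

A map from cells to $[K]$ defines a head. It is applied to the last $K-1$ coordinates of $\Phi_\iota$, which do not depend on $\iota$. By (3), its loss is $1-Y/K+o_P(1)$. Choose $N$ such maps independently and uniformly. For every fixed $O$, each map colours the vertices independently and uniformly.

One random map has $\mathbb E(1-Y/K)=(1-1/K)^K\le1/e$ and $\mathbb P(Y=K)=K!/K^K$. By averaging, each of these values is matched or beaten by some deterministic map. This completes part 3, and part 1 for $\alpha=0$.

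For $\alpha>0$, take $x_*(\alpha)<x<1/e$, so that $\Gamma(x)<\alpha$. Let $k=\lceil(1-x)K\rceil$. Let $\xi_1,\dots,\xi_k$ be independent $\mathrm{Poisson}(\nu_x)$ variables conditioned to be positive. Their mean is $1/(1-x)$. Counting surjections and applying the local limit theorem gives, for one random map,
$$\mathbb P(Y=k)=\binom Kk\frac{K!}{K^K}\,\frac{(e^{\nu_x}-1)^k}{\nu_x^K}\,\mathbb P\Big(\sum_i\xi_i=K\Big)=e^{-K\Gamma(x)+o(K)}.$$
Averaging over the $N_K$ maps, we obtain
$$\kappa_K(N_K)\le x+\exp\big(-N_Ke^{-K\Gamma(x)+o(K)}\big)\longrightarrow x.$$
This completes part 1.

For part 2, there are at most $(2K+2)^{K(K-1)}$ sets of $K$ cells. The probability that no map is injective on a given set is at most $\exp(-Ne^{-K})\le(2K+2)^{-K^2}$. Some list of $N$ maps therefore contains an injective map for every set. By (3), its best loss is $o_P(1)$. $\square$

**Proof of Corollary 3.** Part 1 is the case $\alpha=0$ of Theorem 2. Part 3 follows from parts 1 and 2 of that theorem, since $x_*(\alpha)>0$ for $\alpha<1$.

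A sign rule selects one of $2^K$ heads, which is the case $\alpha=\log2$. Taking $\nu=0.08$ in the definition of $\Gamma$ gives $\Gamma(0.039)>0.697>\log2$. Hence $x_*(\log2)>0.039$. $\square$

## D PROOF OF THEOREM 5

The network tries finitely many rotations. It uses the pooling to find one that places the rows near the coordinate axes.

**A test for rotations.** Define
$$\mathrm{pen}(y)=\sum_{j<l}\min(|y_j|,|y_l|).$$
This function is $K^2$-Lipschitz and vanishes on the axes. Put $\tau=1/(20\beta K)$. Let $R_1,\dots,R_N$ be a $\tau/(4K^{5/2})$-net of the $K\times K$ orthogonal group in spectral norm. Write $\hat y_i=\sqrt n\,\widehat Q_{i\cdot}^\top$ and
$$S_u=\frac1n\sum_i\mathrm{pen}(R_u\hat y_i).$$

Assume $\mathcal E\le\tau/(4K^2)=(80\beta K^3)^{-1}$, and let $O$ attain the minimum defining $\mathcal E$. The transposed rows of $\sqrt n\,UO$ are $y^{(\sigma_i)}$, where $y^{(k)}=\sqrt{n/n_k}\,O^\top e_k$ and $e_k$ is the $k$th coordinate vector. These $K$ vectors are orthogonal and have norm at least $1$. Moreover,
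$$\frac1n\sum_i\|y^{(\sigma_i)}\|^2=K,\qquad\frac1n\sum_i\|\hat y_i-y^{(\sigma_i)}\|^2=\mathcal E^2.$$
For the net point nearest to $O$, these identities give $S_u\le K^2\mathcal E+\tau/4\le\tau/2$.

Conversely, suppose $S_u\le\tau$. Then $\sum_k(n_k/n)\,\mathrm{pen}(R_uy^{(k)})\le2\tau$, so $\mathrm{pen}(R_uy^{(k)})\le0.1$ for every $k$. Each $R_uy^{(k)}$ thus has one coordinate of magnitude at least $0.9$, and its other coordinates have total magnitude at most $0.1$. By orthogonality, different communities have different dominant coordinates.

Use the logits $t_{uj}=\min\{|(R_u\hat y_i)_j|,1\}$ at node $i$. If $\|\hat y_i-y^{(\sigma_i)}\|<0.4$, the logit of its community's dominant coordinate exceeds $0.5$, and all others are below $0.5$. By Markov's inequality, $\ell_0\le\mathcal E^2/0.16\le7\mathcal E^2$.

**The four layers.** The linear channels carry earlier features, including $\mathbf 1_n$, forward.

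1. For every $u$ and $y=R_u\hat y_i$, compute $(\pm y_j)_+$ and $(\pm y_j\pm y_l)_+$. Both $|y_j|$ and $\mathrm{pen}(y)$ are linear in these features, because
$$\min(|y_j|,|y_l|)=|y_j|+|y_l|-\tfrac12\big(|y_j+y_l|+|y_j-y_l|\big).$$
2. Apply $J_n$ to obtain the $S_u$. In the same layer, compute the ReLU terms of $t_{uj}=|y_j|-(|y_j|-1)_+$ and of the gates
$$G_u=\big(\Lambda(\tau-S_u)\big)_+-\big(\Lambda(\tau-S_u)-1\big)_+.$$
3. Compute $\big(t_{uj}+G_u-1-\sum_{v<u}G_v\big)_+$ for all $u$ and $j$.
4. Sum over $u$ to obtain the $K$ output logits.

As $\Lambda\to\infty$, the event that some $S_u$ lies in $(\tau-1/\Lambda,\tau)$ decreases to the empty set. Fix $\Lambda\ge2/\tau$ so that this event has probability at most $n^{-c_0}$.

Outside it, every gate equals $0$ or $1$. If also $\mathcal E\le(80\beta K^3)^{-1}$, at least one gate equals $1$. The network then outputs $t_{uj}$ for the first such $u$, and this $u$ has $S_u\le\tau$. This proves the first assertion.

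For the second, the least nonzero eigenvalue of $P$ is at least $(p-q)\min_kn_k$. By (1) and the Davis–Kahan theorem, with probability at least $1-2n^{-c_0}$,
$$\mathcal E=O\!\left(\frac{\sqrt{np+\log n}}{n(p-q)}\right)+O(1/n)=o(1).$$
The first term dominates the second, and the stated rate follows. $\square$
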